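\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{^\top}
\newcommand{\zm}{z_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}

\title{A Short Convergence Proof for Rank-One\\ Tensor Decomposition with Unaligned Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short convergence proof for rank-one RKHS-TD, the alternating least squares algorithm of Tang, Kolda, and Zhang for tensors with unaligned observations. Their theorem asserts quadratic convergence down to the size of the residual. We show that it is false as stated, already for three noiseless observations, and we prove a sharp correction. The rate is governed by the cosine $\sigma$ of the angle between two explicit subspaces. The asserted bound holds when $\sigma=0$, and for noiseless data it holds only then. When $0<\sigma<1$, the convergence is linear with optimal rate $\sigma^2$. The proof uses one normal equation, one orthogonality relation, and one scalar recursion.
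\end{abstract}

\section{Introduction}\label{sec:intro}

Many longitudinal studies record $p$ features on $n$ subjects, each of whom is seen at their own finite set of times $T_i\subset[0,1]$. The result is a tensor with two tabular modes and one unaligned functional mode. Its observed entries form a vector $x\in\RR^\Omega$, where
\[
\Omega=\{(i,j,t): i\in[n],\ j\in[p],\ t\in T_i\}.
\]
We put $T=\bigcup_iT_i$, and we write $[\alpha,\beta,\eta]=(\alpha_i\beta_j\eta(t))_{(i,j,t)\in\Omega}$ for the observed part of a rank-one tensor.

Tang, Kolda, and Zhang \cite{TKZ} proposed to decompose such data with time factors in a reproducing kernel Hilbert space (RKHS) $\HH$ with kernel $\KK$. In rank one, their target $(a,b,\xi)$ minimizes $\|x-[a,b,\xi]\|$ subject to $\|a\|=\|b\|=1$ and $\|\xi\|_\HH\le\lambda$. With penalty coefficient zero, their algorithm RKHS-TD is the iteration
\begin{equation}\label{eq:alg}
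\begin{aligned}
\tilde a&=\argmin_{\alpha\in\RR^n}\big\|x-[\alpha,b^{(h)},\xi^{(h)}]\big\|, & a^{(h+1)}&=\tilde a/\|\tilde a\|,\\
\tilde b&=\argmin_{\beta\in\RR^p}\big\|x-[a^{(h+1)},\beta,\xi^{(h)}]\big\|, & b^{(h+1)}&=\tilde b/\|\tilde b\|,\\
\xi^{(h+1)}&=\argmin_{\eta\in\HH}\big\|x-[a^{(h+1)},b^{(h+1)},\eta]\big\|.
\end{aligned}
\end{equation}
The error and the size of the residual are
\[
\varepsilon_h=\max\Big\{\|a^{(h)}-a\|_\infty,\ \|b^{(h)}-b\|_\infty,\ \max_{t\in T}|\xi^{(h)}(t)-\xi(t)|\Big\},\qquad \zm=\|x-[a,b,\xi]\|_\infty .
\]
The convergence theorem \cite[Theorem 1]{TKZ} assumes that $\varepsilon_0$ and $\zm$ are small and that, for some $C_1>0$,
\begin{equation}\label{eq:ass}
\mu_i:=\sum_{t\in T_i}\xi(t)^2>C_1\quad(i\in[n]),\qquad \nu_t:=\sum_{i:\,t\in T_i}a_i^2>C_1\quad(t\in T).
\end{equation}
Its remaining condition, $\sum_ia_i^2\mu_i>C_1$, follows from these. The theorem asserts that
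\begin{equation}\label{eq:claim}
\varepsilon_h\lesssim\max\{C_2\varepsilon_0-C_3\zm,0\}^{2^h}+\zm
\end{equation}
for some constants $C_2,C_3$, and that $\varepsilon_h\to0$ in the exact case $\zm=0$. We take the constants to be independent of $h$ and of the initialization, since otherwise \eqref{eq:claim} gives no rate.

Both assertions fail in this generality, as the following two examples show.

\begin{Example}[The rate need not be quadratic]\label{ex:slow}
Take $n=2$, $p=1$, $T_1=\{t_1,t_2\}$, $T_2=\{t_2\}$, and $\KK(s,t)=\exp(-|s-t|^2)$. Let all three observations equal $1$. The triple $a=(1,1)\T/\sqrt2$, $b=1$, $\xi(t_1)=\xi(t_2)=\sqrt2$ fits exactly and satisfies \eqref{eq:ass} with $C_1=1/3$. It is feasible whenever $\lambda^2\ge4/(1+k)$, where $k=\KK(t_1,t_2)$.

Start from this triple with $\xi(t_1)$ multiplied by $1+\epsilon$, where $0<\epsilon\le1/2$. Put $\rho_h=\xi^{(h)}(t_1)/\xi^{(h)}(t_2)$ and $g(\rho)=(1+\rho^2)/(1+\rho)$. Solving the scalar least squares problems in \eqref{eq:alg} gives
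\[
a^{(h+1)}_2/a^{(h+1)}_1=g(\rho_h),\qquad \rho_{h+1}=g(g(\rho_h)).
\]
For $\rho\ge1$ we have $g(\rho)-1=\rho(\rho-1)/(\rho+1)\ge(\rho-1)/2$, so $\rho_h-1\ge4^{-h}\epsilon$. Also $\rho_h-1\le2\varepsilon_h$ whenever $\varepsilon_h\le0.4$. Hence $\varepsilon_h\ge4^{-h}\epsilon/2$ for all $h$. This contradicts \eqref{eq:claim} once $\epsilon$ is so small that $C_2\varepsilon_0<1$.
\end{Example}

\begin{Example}[The error need not tend to zero]\label{ex:stuck}
In Example \ref{ex:slow}, replace $T_1$ by $\{t_1\}$. Condition \eqref{eq:ass} still holds, but now $\rho_{h+1}=\rho_h$, so $\varepsilon_h\ge\epsilon/2$ for all $h$.

This happens even when the target is unique up to signs, as it is for $\lambda^2=4/(1+k)$. Indeed, the kernel matrix has largest eigenvalue $1+k$, with eigenvector $(1,1)\T$. A normalized exact fit $(\alpha,\beta,\eta)$ therefore has $\|\eta\|_\HH^2\ge(\alpha_1^{-2}+\alpha_2^{-2})/(1+k)\ge\lambda^2$, and equality forces $\eta(t_1)=\eta(t_2)=\pm\sqrt2$.
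\end{Example}

Both examples track only ratios, so they do not depend on how the factors are normalized. The proof in \cite{TKZ} breaks at the second inequality of its first chain of estimates, which bounds sums of the form $\sum_kf_kg_k$ by $|\sum_kf_k|\,|\sum_kg_k|$.

The theorem therefore cannot be proved as stated. We prove instead a sharp version, for every kernel and with a nonzero residual allowed. It depends on one number $\sigma\in[0,1]$. For the two kernels used in \cite{TKZ}, and when $a$ and $\xi(T)$ have no zero entries, the outcome is as follows.
\begin{center}
\begin{tabular}{lll}\hline
Graph joining subject $i$ to the times in $T_i$ & Cosine & Conclusion\\\hline
complete bipartite & $\sigma=0$ & \eqref{eq:claim} holds\\
connected, not complete & $0<\sigma<1$ & $\varepsilon_h\lesssim\sigma^{2h}\varepsilon_0+\zm$; the rate is optimal\\
disconnected & $\sigma=1$ & $\varepsilon_h\to0$ can fail when $\zm=0$\\\hline
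\end{tabular}
\end{center}
The proof takes about a page and relies on no outside result. Each update makes the error in the fitted tensor nearly orthogonal to one of three fixed subspaces. Once the direction of rescaling is removed, the feature subspace is orthogonal to the other two. Only the angle between the subject and time subspaces remains.

\subsection{Literature Review}

Uschmajew \cite{U} proved local linear convergence of alternating least squares for CP approximation by treating it as a nonlinear Gauss--Seidel method with a Hessian that is nondegenerate modulo scaling. For fully observed tensors, further rates appear in \cite{EK,HINW}. Fast solvers for the RKHS subproblem are developed in \cite{BK}.

The closest work in method is that of Oseledets, Rakhuba, and Uschmajew \cite{ORU}. They show that, at a point of zero gradient, the derivative of one iteration is a product of projections. They also note that two commuting projections then give superlinear convergence. This first-order picture is theirs. Their general argument differentiates moving projectors, invokes the convergence theorem for the multiplicative Schwarz method, and concludes by contraction on a manifold. We obtain the first-order relation directly from the normal equation, with the residual included, and need none of these three steps.

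The closest work in setting concerns rank-one matrix completion, which corresponds to $p=1$. For noiseless positive matrices observed on a connected graph, Gamarnik and Misra \cite{GM} proved geometric convergence from positive initializations, using products of time-varying stochastic matrices. Liu and Olshevsky \cite{LO} bounded the asymptotic rate through a reversible consensus problem. The roles of connectivity and of a second eigenvalue are thus already known for matrices. Our result is local, but it allows noise, signs, zero entries, and singular kernel matrices.

The squared cosine is the classical rate for alternating projections onto two subspaces \cite{A,KW}, and its computation from singular values is standard \cite{BG}. The device of subtracting a multiple of $\zm$ before solving the scalar recursion is taken from \cite{TKZ}. All our references to \cite{TKZ} are to its arXiv text; we have not compared it with the journal version.

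\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $|\Omega|$, $C_1$, $\max_{t\in T}|\xi(t)|$, and the number $\sigma$ defined below. The \emph{error} of a factor is its largest entrywise distance from its target.

Only the values of a function on $T$ matter, so we identify functions with vectors in the subspace $V=\{\eta(T):\eta\in\HH\}$ of $\RR^T$. Projecting $\eta$ onto the span of $\KK(\cdot,t)$, $t\in T$, preserves these values. Hence $V$ is the column space of $\KK(T,T)$, and \eqref{eq:alg} agrees with the update in kernel coefficients used in \cite{TKZ}.

Let $y=[a,b,\xi]$, and define linear maps on $\RR^n$, $\RR^p$, and $V$ by
\[
A_1\alpha=[\alpha,b,\xi],\qquad A_2\beta=[a,\beta,\xi],\qquad A_3\eta=[a,b,\eta].
\]
The squared norms of these vectors are $\sum_i\mu_i\alpha_i^2$, $\|\beta\|^2\sum_ia_i^2\mu_i$, and $\sum_t\nu_t\eta(t)^2$. So \eqref{eq:ass} gives
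\begin{equation}\label{eq:inj}
\|A_mw\|\ge\sqrt{C_1}\,\|w\|,\qquad m=1,2,3.
\end{equation}
All three ranges contain $y$. Let $Q$ be the orthogonal projector onto $y^\perp$, and let $P_m$ be the orthogonal projector onto $U_m=\range(QA_m)=\range(A_m)\cap y^\perp$. Define
\[
\sigma=\|P_1P_3\|\in[0,1].
\]
Every feature is observed at every visit, so $\langle[a,\beta,\xi],[\alpha,b,\eta]\rangle$ has the factor $\beta\T b$. It follows that $U_2=\{A_2\beta:\beta\perp b\}$ and that
\begin{equation}\label{eq:orth}
U_2\perp U_1,\qquad U_2\perp U_3 .
\end{equation}
Finally, to any triple $(\alpha,\beta,\eta)$ we attach the vectors
\[
u_1=QA_1\alpha,\qquad u_2=QA_2\beta,\qquad u_3=QA_3\eta .
\]
Each $u_m\in U_m$ is linear in the $m$th factor and vanishes at its target. We write $u_m^{(h)}$ for the vectors attached to the $h$th iterate.

\section{Convergence of Rank-One RKHS-TD}\label{sec:conv}

\begin{theorem}\label{thm:main}
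Let $a,b$ be unit vectors, let $\xi\in\HH$, and assume \eqref{eq:ass}. There are constants $c,C_2,C_3>0$ such that the iteration \eqref{eq:alg} has the following properties.
\begin{enumerate}
\item[(i)] If $\sigma=0$ and $\max\{\varepsilon_0,\zm\}\le c$, then for all $h\ge0$,
\[
\varepsilon_h\lesssim\max\{C_2\varepsilon_0-C_3\zm,0\}^{2^h}+\zm .
\]
\item[(ii)] If $0<\sigma<1$ and $\max\{\varepsilon_0,\zm\}\le c$, then for all $h\ge0$,
\[
\varepsilon_h\lesssim\sigma^{2h}\varepsilon_0+\zm .
\]
\item[(iii)] If $\sigma>0$ and $\zm=0$, there is $\eta\in V$ such that the iteration started at $(a,b,\xi+s\eta)$ satisfies, for every $h$,
\[
\liminf_{s\downarrow0}\ \varepsilon_h/\varepsilon_0\ge\sqrt{C_1/|T|}\;\sigma^{2h}.
\]
\end{enumerate}
In particular, $\varepsilon_h\to0$ in cases (i) and (ii) when $\zm=0$.
\end{theorem}

\begin{remark}
For $\zm=0$ and $h=1$, the bound \eqref{eq:claim} reads $\varepsilon_1=O(\varepsilon_0^2)$. By (iii), it fails for \emph{every} noiseless instance with $\sigma>0$, so the hypothesis $\sigma=0$ in (i) cannot be weakened. Part (iii) also shows that $\sigma^2$ in (ii) cannot be replaced by a smaller number. The theorem does not require $(a,b,\xi)$ to be a minimizer. It applies equally to the true factors of a noisy model.
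\end{remark}

\subsection{A Single Update}

One computation covers all three modes.

\begin{lemma}\label{lem:step}
Suppose the $m$th factor is updated as in \eqref{eq:alg} while the other two have error at most $\epsilon$, where $\epsilon$ and $\zm$ are below a small constant. Then the update is well defined, the new factor has error $O(\epsilon+\zm)$, and the new triple satisfies
\[
P_m(u_1+u_2+u_3)=O(\epsilon^2+\zm).
\]
\end{lemma}

\begin{proof}
Let $w$ be the target of the $m$th factor, so that $A_mw=y$. Before normalization, the update $\hat w$ minimizes $\|x-\hat A\hat w\|$, where $\hat A=A_m+O(\epsilon)$ is formed from the other two factors. By \eqref{eq:inj}, $\hat A$ is bounded below by $\sqrt{C_1}/2$, so $\hat w$ is unique. Its residual $r=x-\hat A\hat w$ satisfies
\[
\|r\|\le\|x-\hat Aw\|=O(\epsilon+\zm).
\]
Hence $\hat A(\hat w-w)$, and with it $\hat w-w$, is $O(\epsilon+\zm)$. The normal equation $\hat A\T r=0$ now gives
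\[
A_m\T r=(A_m-\hat A)\T r=O(\epsilon^2+\zm).
\]
Since $U_m\subseteq\range(A_m)$, this and \eqref{eq:inj} yield $P_mr=O(\epsilon^2+\zm)$. On the other hand, expanding the trilinear product around $(a,b,\xi)$ gives
\[
-Qr=u_1+u_2+u_3+O(\epsilon^2+\zm).
\]
Applying $P_m$ proves the lemma before normalization. Normalization multiplies both $\hat w$ and $u_m$ by $1+O(\epsilon+\zm)$. As $u_m=O(\epsilon+\zm)$, both conclusions are preserved.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{One Iteration.}
Let $\varepsilon_h$ and $\zm$ be at most a small constant $c_0$, and put $\delta_h=\varepsilon_h^2+\zm$. Three applications of Lemma \ref{lem:step}, together with \eqref{eq:orth}, give $\varepsilon_{h+1}\lesssim\varepsilon_h+\zm$ and
\begin{equation}\label{eq:sweep}
u_1^{(h+1)}=-P_1u_3^{(h)}+O(\delta_h),\qquad
u_2^{(h+1)}=O(\delta_h),\qquad
u_3^{(h+1)}=P_3P_1u_3^{(h)}+O(\delta_h).
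\end{equation}
The first two vectors control the new error. Indeed, for a unit vector $\alpha$ with $\alpha\T a\ge0$,
\[
\|QA_1\alpha\|^2=\min_{s\in\RR}\|A_1(\alpha-sa)\|^2\ge C_1\big(1-(\alpha\T a)^2\big)\ge\tfrac12C_1\|\alpha-a\|^2,
\]
and the same holds for the second factor. Lemma \ref{lem:step} then bounds the error of $\xi^{(h+1)}$, so that $\varepsilon_{h+1}\lesssim\|u_1^{(h+1)}\|+\|u_2^{(h+1)}\|+\zm$. By \eqref{eq:sweep}, there is a constant $C$ with
\[
\varepsilon_{h+1}\le C\sigma\|u_3^{(h)}\|+C\delta_h,\qquad \|u_3^{(h+1)}\|\le\sigma^2\|u_3^{(h)}\|+C\delta_h .
\]
Put $d_h=\varepsilon_h$ if $\sigma=0$, and $d_h=\max\{\varepsilon_h,(C/\sigma)\|u_3^{(h)}\|\}$ otherwise. Then $\varepsilon_h\le d_h\lesssim\varepsilon_h$ and, for a constant $L$,
\begin{equation}\label{eq:rec}
d_{h+1}\le\sigma^2d_h+L(d_h^2+\zm).
\end{equation}

\paragraph{Upper Bounds.}
Let $\sigma<1$. Put $M=2L/(1-\sigma^2)$ and $D_h=\max\{d_h-M\zm,0\}$. Choose $c$ so small that $\max\{\varepsilon_0,\zm\}\le c$ implies
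\[
2M^2\zm\le1,\qquad \sigma^2+2LD_0\le q:=\tfrac12(1+\sigma^2),\qquad D_0+(M+1)\zm\le c_0 .
\]
The first condition gives $d_h^2\le2D_h^2+\zm$, which turns \eqref{eq:rec} into
\[
D_{h+1}\le(\sigma^2+2LD_h)D_h .
\]
By the other two conditions and induction, $D_h\le q^hD_0$ and $\varepsilon_h\le D_h+M\zm\le c_0$ for all $h$. In particular, \eqref{eq:rec} applies at every step.

If $\sigma=0$, then $2LD_h\le(2LD_0)^{2^h}$. This is (i) with $C_2=2L$ and $C_3=2LM$. If $\sigma>0$, then
\[
D_h\le\sigma^{2h}D_0\prod_{l\ge0}\big(1+2L\sigma^{-2}q^lD_0\big)\lesssim\sigma^{2h}\varepsilon_0,
\]
which is (ii).

\paragraph{Lower Bound.}
Let $\sigma>0$ and $\zm=0$. Choose $\eta\in V$ so that $v=A_3\eta\in U_3$ is a unit eigenvector of $P_3P_1P_3$ with eigenvalue $\sigma^2$. Starting at $(a,b,\xi+s\eta)$, we have $u_3^{(0)}=sv$ and $\varepsilon_0\le s/\sqrt{C_1}$. Fix $h$ and let $s\downarrow0$. The errors $\varepsilon_0,\dots,\varepsilon_h$ are at most a fixed multiple of $s$, so \eqref{eq:sweep} gives $u_3^{(h)}=s\sigma^{2h}v+o(s)$. Since $\|A_3\|\le1$, we also have $\|u_3^{(h)}\|\le\sqrt{|T|}\,\varepsilon_h$. This proves (iii). \qed

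\section{Dependence on the Observation Times}\label{sec:graph}

This section expresses the hypotheses on $\sigma$ in terms of the design. Let $G$ be the bipartite graph whose vertices are the subjects with $a_i\ne0$ and the times with $\xi(t)\ne0$, with an edge whenever $t\in T_i$. By \eqref{eq:ass}, it has no isolated vertex. Its edges index the nonzero entries of the matrix
\[
N=\left(\frac{a_i\,\xi(t)\,\mathbf 1\{t\in T_i\}}{\sqrt{\mu_i\nu_t}}\right)_{i\in[n],\,t\in T}.
\]

\begin{proposition}\label{prop:graph}
Suppose $\KK(T,T)$ is nonsingular. Then $\sigma$ is the second largest singular value of $N$, taken to be zero if there is none. Moreover, $\sigma=0$ if and only if $G$ is complete bipartite, and $\sigma<1$ if and only if $G$ is connected. The two ``if'' statements hold for every kernel.
\end{proposition}

\begin{remark}
Both kernels used in \cite{TKZ} give nonsingular matrices. The radial kernel is strictly positive definite, and the RKHS of the Bernoulli kernel contains all polynomials.
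\end{remark}

\begin{proof}
Here $V=\RR^T$, and the normalized columns of $A_1$ and $A_3$ are orthonormal bases of their ranges. In these bases, $N$ represents the orthogonal projection from $\range(A_3)$ to $\range(A_1)$. This projection fixes $y$ and acts as $P_1$ on $U_3$, which proves the first claim.

Thus $\sigma=0$ exactly when $N$ has rank one. The nonzero entries of a rank-one matrix fill a rectangle, so $G$ is then complete. Conversely, if $G$ is complete, then $N=a\,\xi(T)\T/\|\xi(T)\|$.

Next, $\sigma<1$ exactly when $U_1\cap U_3=\{0\}$, that is, when the solutions of $A_1\alpha=A_3\eta$ form a line. This equation says that $\alpha_i\xi(t)=a_i\eta(t)$ for all $i$ and $t\in T_i$. By \eqref{eq:ass}, it forces $\alpha_i=0$ where $a_i=0$, and $\eta(t)=0$ where $\xi(t)=0$. What remains is $\alpha_i/a_i=\eta(t)/\xi(t)$ along the edges of $G$. So the solution space has one dimension for each component of $G$.

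Finally, replacing $\RR^T$ by a subspace $V$ shrinks $U_3$, and so cannot increase $\sigma$.
\end{proof}

\begin{Example}[The two counterexamples]
In Example \ref{ex:slow}, $N=\left(\begin{smallmatrix}1/\sqrt2&1/2\\0&1/\sqrt2\end{smallmatrix}\right)$ has singular values $1$ and $1/2$. Hence $\sigma^2=1/4$, matching the direct calculation. In Example \ref{ex:stuck}, $N$ is the identity and $\sigma=1$.
\end{Example}

\begin{Example}[Aligned observations]
If $T_i=T$ for all $i$, then more than \eqref{eq:claim} is true. The first update is
\[
\tilde a=\gamma a+O(\zm),\qquad \gamma=\frac{b\T b^{(h)}}{\|b^{(h)}\|^2}\cdot\frac{\xi(T)\T\xi^{(h)}(T)}{\|\xi^{(h)}(T)\|^2}=1+O(\varepsilon_h).
\]
Normalization removes $\gamma$, so $a^{(h+1)}=a+O(\zm)$. In the same way, $b^{(h+1)}=b+O(\zm)$. Lemma \ref{lem:step} then gives $\varepsilon_h\lesssim\zm$ for all $h\ge1$.
\end{Example}

\section{Discussions}

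Condition \eqref{eq:ass} makes each factor identifiable when the other two are known. It does not prevent a change in the subject factor from being offset by a change in the time factor. The number $\sigma$ measures how nearly this can happen, and it supplies the linear term in \eqref{eq:rec} that is missing from the recursion in \cite{TKZ}.

Like the original statement, Theorem \ref{thm:main} is local and concerns rank one with penalty coefficient zero. Its constants are not optimized, and those in (ii) depend on $\sigma$. It gives no upper bound when $\sigma=1$. For noiseless data, Appendix \ref{app:zero} decides exactly when the error tends to zero, including in that case.

\appendix

\begin{center}
\textbf{\Large Supplementary materials}
\end{center}

\section{When the Error Tends to Zero}\label{app:zero}

The following result is not used above. It gives the exact scope of the second assertion of \cite[Theorem 1]{TKZ}. We call a triple in $\RR^n\times\RR^p\times V$ \emph{normalized} if its first two factors are unit vectors.

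\begin{proposition}
Assume \eqref{eq:ass} and $\zm=0$. Then $\varepsilon_h\to0$ from every sufficiently close initialization if and only if $(a,b,\xi)$ is isolated among the normalized exact fits of $x$. If $\KK(T,T)$ is nonsingular, this happens if and only if $G$ is connected.
\end{proposition}

\begin{proof}
Near the target the updates are unique, so every nearby normalized exact fit is a fixed point. Isolation is therefore necessary.

Suppose $V=\RR^T$. If $G$ is connected, convergence follows from Proposition \ref{prop:graph} and Theorem \ref{thm:main}. Otherwise, multiply $a_i$ by $s$ and divide $\xi(t)$ by $s$ on one component of $G$, and then move the norm of the first factor into the third. As $s\to1$, this gives other normalized exact fits that tend to the target.

It remains to prove that isolation suffices for a general $V$. We use the classical fact that a real polynomial has finitely many critical values \cite[\S2]{M}, applied to $F(\alpha,\beta,\eta)=\|x-[\alpha,\beta,\eta]\|^2$. Each update projects $x$ onto a subspace containing the previous least squares fit. Hence an iteration does not increase $F$. If it preserves the value of $F$ at a normalized triple near the target, then no factor moves, and that triple is a critical point.

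Choose $C\ge1$ and $\tau>0$ such that, on triples with error at most $C\tau$, the iteration is continuous, it multiplies the error by at most $C$, and the target is the only normalized exact fit. By compactness, some $F_*>0$ lies below the values of $F$ on the normalized triples with error in $[\tau,C\tau]$. Take $F_*$ also below every positive critical value of $F$. For small $\varepsilon_0$, the initial triple has error below $\tau$ and $F<F_*$. By induction, so does every iterate.

The values of $F$ along the iteration converge. By continuity, an iteration started at any limit point preserves $F$, so that limit point is critical. Its value is below $F_*$ and hence zero, so it is the target. The iterates are bounded and have no other limit point, and therefore $\varepsilon_h\to0$.
\end{proof}

\end{document}
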